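# THE EXACT RANGE OF THE COERCIVITY CRITERION FOR LIPSCHITZ STABILITY IN PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract** Box-constrained distributed control problems for semilinear parabolic equations are considered, with bounded data and a homogeneous Neumann condition. The bounded domain is arbitrary, and the symmetric diffusion operator $A$ may degenerate at the boundary. It is proved that coercivity implies $L^\infty$-Lipschitz stability for all such problems if and only if $(A+W)^{-1}1$ is bounded for every bounded potential $W$ that makes $A+W$ coercive. Whenever this condition fails, a uniformly convex problem is constructed whose solution is discontinuous in $L^\infty$ as a function of the parameter. For the diffusion coefficient $(1-|x|^2)^m$, $m\ge0$, in the unit ball, this happens exactly when $m=2$. For the Laplacian in dimension $N\ge 2$, it cannot happen on $s$-John domains with $s<(N+1)/(N-1)$. At the critical $s$ it happens on a suitable domain, even for a quadratic tracking problem with small control cost.

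## 1 Introduction

Second order conditions in optimal control are formulated in $L^2$, whereas stability of nonlinear problems has to be studied in $L^\infty$. Malanowski and Tröltzsch [14] connected the two norms for semilinear parabolic equations. They proved that a coercivity condition implies Lipschitz stability in $L^\infty$, and that the converse holds if the class of perturbations is rich enough. Their domain is smooth and their operator is uniformly elliptic. Sufficiency rests on the gain of integrability produced by the equation [17], and necessity on compactness.

The stability theory has since been developed in many directions, for instance for mixed constraints [11] and for problems without control cost [6]. The required parabolic regularity is also available on certain rough domains [5]. To our knowledge, the maximum norm results for parabolic problems concern equations whose semigroup maps $L^2$ into $L^\infty$.

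However, the *statement* of [14] makes sense without any smoothing. By the maximum principle, states and adjoint states are bounded on every domain, even if the diffusion degenerates. For ordinary differential equations, such boundedness is what permits the passage from $L^2$ to $L^\infty$. One may therefore ask whether the characterization always holds and, if not, where it stops.

This question is answered here for distributed control, bounded data, symmetric operators and the homogeneous Neumann condition. The boundary nonlinearity of [14] is omitted, since traces need not exist. The characterization is valid for all problems governed by an operator $A$ if and only if coercive elliptic equations $A\varphi+W\varphi=1$ with bounded $W$ have bounded solutions (Theorem 6.3). This condition involves neither time nor control constraints. When it fails, even continuity is lost, and this occurs in a uniformly convex problem.

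The condition is then decided in two scales. Among the operators $-\operatorname{div}((1-|x|^2)^m\nabla\,\cdot)$, $m\geq 0$, in the unit ball, it fails only for $m=2$. Thus stability returns when the degeneration becomes stronger. For the Laplacian it holds on all $s$-John domains precisely when $s<(N+1)/(N-1)$. Compactness of the resolvent turns out to be neither necessary nor sufficient.

The closest work outside control theory concerns the dependence of $L^p$-spectra on $p$. Sufficient conditions for independence, by subexponential volume growth or by Kato class assumptions, are given in [16, 13, 2]. Kunstmann [12] showed that the spectrum of a Neumann Laplacian can depend on $p$, and the same phenomenon underlies our examples. We also borrow the IMS localization formula and Agmon's weighted estimates (see [3]), the idea of Shnol-type theorems (see [1]), and the geometry of rooms and passages (see [10]). The main new step is in Sections 3 and 4, where a sequence of unstable forward-backward variational inequalities is converted into one scalar elliptic equation. This step uses no kernel bounds, growth conditions or compactness.

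Section 2 describes the problems. Sections 3 and 4 contain the maximum norm estimate, which is applied to nonlinear problems in Section 5. The general counterexample and the principal theorem are in Section 6. Degenerate operators are treated in Section 7 and irregular domains in Section 8.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be any bounded domain, $T>0$ and $Q=\Omega\times(0,T)$. We write $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ for those of $L^2(Q)$. Functions on a subset of $Q$ are extended by zero. An operator is called *positive* if it preserves pointwise nonnegativity. Assume:

**(A1)** The matrix $(a_{ij}(x))$ is measurable, bounded, symmetric, and uniformly positive definite on each compact subset of $\Omega$.

Let $A$ be the self-adjoint operator of the closed form
$$\mathcal E(\varphi)=\int_\Omega\sum a_{ij}D_i\varphi D_j\varphi\,dx,\qquad \mathcal V=\{\varphi\in L^2(\Omega)\cap H^1_{loc}(\Omega)\mid\mathcal E(\varphi)<\infty\}.$$
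Bounded functions are dense in $\mathcal V$. The semigroup $e^{-tA}$ is positive [4, Section 1.3], and $e^{-tA}1=1$. Put
$$R=(1+A)^{-1}=\int_0^\infty e^{-\sigma}e^{-\sigma A}d\sigma,\qquad (Sf)(t)=\int_0^te^{-(t-\tau)A}f(\tau)\,d\tau .$$
The operator $S$ and its adjoint $S^*$ are positive. Their $k$-th powers have norm at most $T^k/k!$, both in $L^2(Q)$ and in $L^\infty(Q)$.

For $h$ in a Banach space $H$, consider the problem

$(\mathrm P_h)$ Minimize $\mathcal J_h(u)=\int_Q\psi(x,t,y,u,h)\,dxdt$ subject to
$$y_t+Ay+a(x,t,y,u,h)=0,\qquad y(0)=0, \tag{2.1}$$
$$u\in\mathcal U:=\{u\in L^\infty(Q)\mid r^a\le u\le r^b\}.$$

The data satisfy:

**(A2)** The functions $a,\psi$ are measurable in $(x,t)$ and twice differentiable in $(y,u)$. Together with these derivatives, they are bounded and Lipschitz in $(y,u,h)$ on bounded sets, uniformly in $(x,t)$. Moreover, $a_y$ is bounded below, $r^a,r^b\in L^\infty(Q)$, and $\operatorname{ess\,inf}(r^b-r^a)>0$.

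By truncation and comparison with functions of $t$ alone, (2.1) has a unique bounded solution. Let $\mathcal H=\psi-pa$, define the adjoint state by $p=S^*\mathcal H_y$, and put $G(u,h)=\mathcal H_u(y,u,p,h)$. This is the gradient of $\mathcal J_h$.

For each bounded function $c$, the operator $I+Sc$ is invertible in $L^\infty(Q)$ by its Neumann series. Hence the implicit function theorem applies in $L^\infty(Q)$. It shows that $G$ is differentiable in $u$, and that $y,p,G$ and $B:=D_uG$ are locally Lipschitz in $(u,h)$. With $Z=-(I+Sa_y)^{-1}Sa_u$, we have
$$B=\mathcal H_{uu}+K,\qquad K=\mathcal H_{uy}Z+Z^*\mathcal H_{uy}+Z^*\mathcal H_{yy}Z .$$
The Neumann series gives $|Zv|\le CS|v|$. Thus $K$ is symmetric and, for some $M$,
$$|Kv|\le M(S+S^*+S^*S)|v|\qquad\text{for all }v\in L^2(Q). \tag{2.2}$$

If $E\subset Q$ and a bounded operator $L$ in $L^\infty(E)$ is symmetric for $\langle\cdot,\cdot\rangle$, then duality and interpolation give
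$$\|L\|_{L^2\to L^2}\le\|L\|_{L^\infty\to L^\infty}. \tag{2.3}$$
In particular, $B(u,h)$ also depends continuously on $(u,h)$ as an operator in $L^2(Q)$.

A control $u\in\mathcal U$ is *stationary* if $G(u,h)(w-u)\ge0$ a.e. for all $w\in\mathcal U$. We write this as $0\in G(u,h)+\mathcal N(u)$. Fix a stationary control $u_0$ for $h_0$, and put
$$G_0=G(u_0,h_0),\qquad B_0=B(u_0,h_0),\qquad E_\alpha=\{(x,t)\in Q\mid|G_0(x,t)|\le\alpha\}.$$
In terms of the control, the conditions of [14] are as follows.

**(AC)** There are $\alpha,\gamma>0$ such that $\langle v,B_0v\rangle\ge\gamma\|v\|_2^2$ for all $v\in L^2(E_\alpha)$.

**(LC)** There are $\rho_1,\rho_2,\ell>0$ such that for $\|h-h_0\|_H\le\rho_1$ exactly one stationary control $u_h$ satisfies $\|u_h-u_0\|_\infty\le\rho_2$. It is an $L^\infty$-local solution of $(\mathrm P_h)$, and $\|u_{h'}-u_{h''}\|_\infty\le\ell\|h'-h''\|_H$.

**(SD)** $H=H^0\times L^\infty(Q)$, and the second component $h^1$ enters the data only through an additive term $h^1u$ in $\psi$.

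Uniqueness in (LC) is taken among stationary points, as in the necessity proof of [14]. Condition (SD) retains only one of the perturbations required there.

We shall compare these conditions with the following property of $A$ alone.

**(EB)** (*Elliptic boundedness*) If $W\in L^\infty(\Omega)$ and, for some $c>0$,
$$\mathcal E(\varphi)+(W\varphi,\varphi)\ge c\|\varphi\|^2\qquad\text{for all }\varphi\in\mathcal V, \tag{2.4}$$
then $(A+W)^{-1}1\in L^\infty(\Omega)$.

Since $(A+W)^{-1}$ is positive, it is equivalent to require that it map $L^\infty(\Omega)$ into itself.

## 3 Application of the elliptic condition

For $0\le\rho\in L^2(\Omega)$ and $\eta\in L^\infty(\Omega)$, define
$$D_\rho(\eta)=(\eta^2\rho,R\rho)-(\eta\rho,R(\eta\rho)).$$
Suppose that $\eta=\sum\eta_i\chi_i$ is simple, the $\chi_i$ being the indicator functions of a finite partition of $\Omega$. Then, by symmetry of $R$,
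$$D_\rho(\eta)=\tfrac12\sum_{i,j}(\eta_i-\eta_j)^2(\chi_i\rho,R(\chi_j\rho)). \tag{3.1}$$

LEMMA **3.1** *Let* (EB) *hold. Suppose that $0\le\rho\in L^2(\Omega)$ and $k\ge1$ satisfy*
$$\rho\le k(1+R\rho), \tag{3.2}$$
$$\|\eta\rho\|^2\le k\big(D_\rho(\eta)+\|\eta\|^2\big)\qquad\text{for all simple }\eta. \tag{3.3}$$
*Then $\rho\in L^\infty(\Omega)$.* ◇

**Proof** By uniform approximation, (3.3) holds for all bounded $\eta$. On $F=\{\rho>2k\}$, (3.2) gives $\rho\le2kR\rho$. Hence the function
$$w=\rho/R\rho\ \text{ on }F,\qquad w=0\ \text{ on }\Omega\setminus F$$
takes values in $[0,2k]$. We show that $W=1-w$ satisfies (2.4).

Take a bounded $\varphi\in\mathcal V$ and put $f=w\varphi$. Let $\eta=f/\rho$ on $F$ and $\eta=0$ elsewhere. Then
$$\eta\rho=f,\qquad(\eta^2\rho,R\rho)=(f,\varphi),\qquad k\|\eta\|^2\le\tfrac12\|f\|^2 .$$
The variational characterization of $R$ gives $(f,Rf)\ge2(f,\varphi)-\mathcal E(\varphi)-\|\varphi\|^2$. Therefore (3.3) yields
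$$\frac1{2k}\|f\|^2\le(f,\varphi)-(f,Rf)\le\mathcal E(\varphi)+\|\varphi\|^2-(f,\varphi)=:q(\varphi).$$
We also have $q(\varphi)\ge\frac12\|\varphi\|^2-\frac12\|f\|^2$. Consequently $(1+k)q(\varphi)\ge\frac12\|\varphi\|^2$. By density, this proves (2.4).

Finally,
$$(A+W)R\rho=\rho-wR\rho=\chi_{\Omega\setminus F}\,\rho,$$
and the right-hand side is bounded by $2k$. By (EB), $R\rho$ is bounded, and by (3.2) so is $\rho$. □

To apply the lemma we have to eliminate time. If $P$ is a positive bounded operator in $L^2(\Omega)$ and $\sum\|f_n\|^2<\infty$, then
$$\Big(\sum(Pf_n)^2\Big)^{1/2}\le P\Big(\big(\textstyle\sum f_n^2\big)^{1/2}\Big). \tag{3.4}$$
To see this, apply $P$ to $\sum c_nf_n\le(\sum f_n^2)^{1/2}$ and let $(c_n)$ run through a countable dense subset of the unit ball of $\ell^2$.

For $v\in L^2(Q)$, put $[v](x)=\|v(x,\cdot)\|_{L^2(0,T)}$.

LEMMA **3.2** *If $K$ satisfies* (2.2)*, then, with $C$ depending only on $T$ and $M$,*
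$$S^*S|v|+SS^*|v|\le CR[v]\ \text{ a.e. in }Q,\qquad[Kv]\le CR[v]\ \text{ a.e. in }\Omega. \tag{3.5}$$
◇

**Proof** By the semigroup property and positivity,
$$(S^*S|v|)(t)=\int_0^T\!\!\int_{\max(t,\tau)}^Te^{-(2t'-t-\tau)A}|v(\tau)|\,dt'd\tau\le\frac12\int_0^{2T}e^{-\sigma A}\int_0^T|v(\tau)|\,d\tau\,d\sigma .$$
The last expression is at most $\frac12e^{2T}\sqrt T\,R[v]$. The same calculation applies to $SS^*$.

Expanding $v$ in an orthonormal basis of $L^2(0,T)$, we obtain $[e^{-\sigma A}v]\le e^{-\sigma A}[v]$ from (3.4). Now $Sv=\int_0^Te^{-\sigma A}v(\cdot-\sigma)\,d\sigma$, where $v$ is extended by zero, and time shifts do not increase $[v]$. Minkowski's inequality gives $[Sv]\le e^TR[v]$. The same bound holds for $S^*$, and the assertion follows from (2.2). □

## 4 Maximum norm estimates for accessory problems

PROPOSITION **4.1** *Let* (A1) *and* (EB) *hold, and let $M,\gamma>0$. There is a constant $C=C(A,T,M,\gamma)$ with the following property. Let $E\subset Q$ be measurable and $B=\lambda+K$, where $\lambda\in L^\infty(Q)$ and $K$ is symmetric and satisfies* (2.2)*. Assume that $\langle w,Bw\rangle\ge\gamma\|w\|_2^2$ on $L^2(E)$. If $v\in L^2(E)$, $e\in L^\infty(Q)$ and*
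$$v\,(Bv-e)\le0\qquad\text{a.e. in }Q, \tag{4.1}$$
*then $\|v\|_\infty\le C\|e\|_\infty$.* ◇

**Proof** By homogeneity it suffices to bound $v$ when $\|e\|_\infty\le1$. All constants below depend only on $A,T,M,\gamma$.

*Step 1: a pointwise inequality.* Let $J$ be a time interval and $F\subset E\cap(\Omega\times J)$. By (2.2), $|K\chi_F|\le M(2+T)|J|$. Coercivity, applied to $\chi_F$, gives
$$\int_F\lambda\ge\big(\gamma-M(2+T)|J|\big)|F|.$$
Since $J$ can be arbitrarily short, $\lambda\ge\gamma$ a.e. on $E$. Thus (4.1) implies
$$\gamma|v|\le1+|Kv|. \tag{4.2}$$
By (3.5), the function $\rho=[v]$ satisfies (3.2) with a uniform $k$.

*Step 2: localization.* Let $\eta=\sum\eta_i\chi_i$ be a simple function of $x$. Using the symmetry of $K$, and then (4.1), (3.5) and (3.1), we get
$$\begin{aligned}\gamma\|\eta v\|_2^2\le\langle\eta v,B(\eta v)\rangle&=\langle\eta^2v,Bv\rangle-\tfrac12\sum_{i,j}(\eta_i-\eta_j)^2\langle\chi_iv,K(\chi_jv)\rangle\\&\le\int_Q\eta^2|v|\,dxdt+CD_{[v]}(\eta).\end{aligned}$$
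The integral is at most $\frac\gamma2\|\eta v\|_2^2+\frac T{2\gamma}\|\eta\|^2$. Hence $[v]$ satisfies (3.3), after enlarging $k$.

*Step 3: a uniform bound for $[v]$.* Suppose that there is no such bound. Then there are admissible $E_n,B_n,e_n,v_n$, $n\geq1$, for which $\rho_n=[v_n]$ satisfies $\|\rho_n\|_\infty\ge4^n$. Put
$$\rho=\Big(\sum_n4^{-n}\rho_n^2\Big)^{1/2}.$$
Taking $\eta=1$ in (3.3) gives $\|\rho_n\|^2\le k|\Omega|$, so $\rho\in L^2(\Omega)$. By the triangle inequality in $\ell^2$ and (3.4), $\rho$ satisfies (3.2). By the Cauchy–Schwarz inequality and (3.4),
$$\sum_n4^{-n}(\chi_i\rho_n,R(\chi_j\rho_n))\le(\chi_i\rho,R(\chi_j\rho)).$$
In view of (3.1), $\sum4^{-n}D_{\rho_n}(\eta)\le D_\rho(\eta)$, so $\rho$ satisfies (3.3) as well. Lemma 3.1 shows that $\rho$ is bounded. This contradicts $\rho\ge2^{-n}\rho_n$.

*Step 4: recovery of the time variable.* Put $f=|v|$. By Step 3 and (3.5), $S^*Sf+SS^*f\le C$. Hence (4.2) gives
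$$f\le C_1(1+Sf+S^*f). \tag{4.3}$$
Applying $S$, we obtain $(I-C_1S)Sf\le C$. The inverse $\sum_jC_1^jS^j$ of $I-C_1S$ is positive and bounded in $L^\infty(Q)$, so $Sf\le C$. Applying $S^*$ to (4.3) gives $S^*f\le C$ in the same way. Now (4.3) bounds $f$. □

The optimality system of the accessory problem is
$$\delta\in G_0+B_0(v-u_0)+\mathcal N(v),\qquad\delta\in L^\infty(Q). \tag{4.4}$$

THEOREM **4.2** *Assume* (A1), (A2), (EB) *and* (AC)*. For all small $\delta$,* (4.4) *has exactly one solution in a fixed $L^\infty$-ball around $u_0$. It is a Lipschitz function of $\delta$ in $L^\infty(Q)$.* ◇

**Proof** As in [14], we first freeze the strongly active constraints. On
$$\widetilde{\mathcal U}=\{v\in\mathcal U\mid v=u_0\text{ on }Q\setminus E_\alpha\},$$
the functional $\frac12\langle v-u_0,B_0(v-u_0)\rangle+\langle G_0-\delta,v\rangle$ is uniformly convex. Its unique minimizer $v_\delta$ is characterized by
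$$(G_0+B_0(v_\delta-u_0)-\delta)(w-v_\delta)\ge0\quad\text{a.e., for all }w\in\widetilde{\mathcal U},$$
and $v_0=u_0$. Adding the inequalities for $\delta'$ and $\delta''$ gives (4.1) with $v=v_{\delta'}-v_{\delta''}$ and $e=\delta'-\delta''$. By Proposition 4.1, $\delta\mapsto v_\delta$ is Lipschitz in $L^\infty(Q)$.

If $\|v-u_0\|_\infty$ and $\|\delta\|_\infty$ are small, then $G_0+B_0(v-u_0)-\delta$ has the same strict sign as $G_0$ outside $E_\alpha$. Therefore $v_\delta$ solves (4.4) for small $\delta$. For the same reason, every solution of (4.4) near $u_0$ lies in $\widetilde{\mathcal U}$, and so equals $v_\delta$. □

## 5 The elliptic condition: sufficiency

We use Robinson's theorem [15], in the Banach space form employed in [14, Theorem 3.1] (see also [7, Chapter 5]). It applies when $G$ is locally Lipschitz and $D_uG$ is continuous. It states that the conclusion of Theorem 4.2 implies the following: for $h$ near $h_0$, the inclusion $0\in G(u,h)+\mathcal N(u)$ has exactly one solution in a fixed ball around $u_0$, and this solution is Lipschitz in $h$.

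THEOREM **5.1** *Under* (A1), (A2) *and* (EB)*, condition* (AC) *implies* (LC)*.* ◇

**Proof** By Theorem 4.2 and Robinson's theorem, only the local optimality of $u_h$ remains to be shown. Let $h$ be close to $h_0$ and let $u\in\mathcal U$ be close to $u_h$ in $L^\infty(Q)$. Write $v=u-u_h=v_1+v_2$, where $v_1=\chi_{E_\alpha}v$.

Stationarity gives $G(u_h,h)v\ge\frac\alpha2|v_2|$ a.e. On the segment from $u_h$ to $u$, the $L^2$-operator norm of $B-B_0$ is at most $\gamma/2$. By Taylor's formula and Young's inequality,
$$\mathcal J_h(u)-\mathcal J_h(u_h)\ge\tfrac\alpha2\|v_2\|_{L^1(Q)}+\tfrac\gamma8\|v_1\|_2^2-C\|v_2\|_2^2 .$$
Since $\|v_2\|_2^2\le\|v\|_\infty\|v_2\|_{L^1(Q)}$, the right-hand side is at least $\frac\gamma8\|v\|_2^2$ when $\|v\|_\infty$ is small. □

## 6 The elliptic condition: necessity

Every failure of (EB) produces a counterexample, on every time horizon.

PROPOSITION **6.1** *Assume* (A1)*. Let $W\in L^\infty(\Omega)$ satisfy* (2.4)*, and suppose that $\varphi=(A+W)^{-1}1$ is unbounded. With $\mu=\pi/(2T)$, consider the problem*
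$$\min\int_Q\Big(\frac12u^2-\frac{\mu^2}2y^2+hu\Big)dxdt,\qquad y_t+Ay+Wy=u,\quad y(0)=0,\quad|u|\le1 . \tag{6.1}$$
*Its cost is a uniformly convex function of $u\in L^2(Q)$. Its solutions satisfy $u_0=0$ and*
$$\|u_h\|_\infty=1\qquad\text{for every constant }h\ne0 .$$
◇

**Proof** Put $A_W=A+W$, and let $S_W$ be the corresponding solution operator. It is positive and bounded in $L^\infty(Q)$, and so is $S_W^*$. For $y=S_Wu$, the spectral theorem and Wirtinger's inequality for functions vanishing at $t=0$ give
$$\|u\|_2^2=\|y_t\|_2^2+\|A_Wy\|_2^2+\|A_W^{1/2}y(T)\|^2\ge(\mu^2+c^2)\|y\|_2^2 .$$
Hence the Hessian $B=I-\mu^2S_W^*S_W$ is coercive, and $B^{-1}=\sum_j(\mu^2S_W^*S_W)^j$ is positive.

Let $v=\varphi\cos\mu t$. Then $v(T)=0$ and
$$(\partial_t+A_W)(\varphi\sin\mu t)=\mu v+\sin\mu t,\qquad(-\partial_t+A_W)v=\mu\varphi\sin\mu t+\cos\mu t .$$
Eliminating $\varphi\sin\mu t$, we find
$$Bv=\mu S_W^*S_W(\sin\mu t)+S_W^*(\cos\mu t)\in L^\infty(Q).$$
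Thus $0\le v\le CB^{-1}1$, and $B^{-1}1$ is unbounded.

If $\|u_h\|_\infty<1$, the optimality condition reads $Bu_h+h=0$. For a constant $h\ne0$, this makes $u_h=-hB^{-1}1$ unbounded, which is impossible. □

The other half of the characterization needs no condition on $A$. We use the perturbation constructed in [14, Section 6], and replace the compactness argument given there by (2.3).

LEMMA **6.2** *Under* (A1), (A2) *and* (SD)*, condition* (LC) *implies* (AC)*.* ◇

**Proof** Put $\alpha=\rho_1/2$ and $E=E_\alpha$. For small $\varepsilon>0$, let $\hat u$ equal $u_0$ outside $E$, and equal the projection of $u_0$ onto $[r^a+\varepsilon,r^b-\varepsilon]$ on $E$. Set
$$\hat h=h_0+\big(0,\ \chi_{Q\setminus E}G_0-G(\hat u,h_0)\big).$$
Then $\|\hat h-h_0\|_H\le\alpha+C\varepsilon<\rho_1$ and $G(\hat u,\hat h)=\chi_{Q\setminus E}G_0$. So $\hat u$ is stationary, and $\hat u=u_{\hat h}$.

Define $\Psi(v)=\chi_EG(\hat u+v,\hat h)$ on $L^\infty(E)$. Near $(\hat u,\hat h)$, the constraints are inactive on $E$ and $G$ keeps its strict sign outside $E$. Hence, for small $e\in L^\infty(E)$, the stationary controls near $\hat u$ for the parameter $\hat h-(0,e)$ are exactly the controls $\hat u+v$ with small $v\in L^\infty(E)$ and $\Psi(v)=e$. By (LC), $\Psi$ has a local inverse with Lipschitz constant $\ell$.

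It follows that $L=\Psi'(0)=\chi_EB(\hat u,\hat h)$ satisfies $\|v\|_\infty\le\ell\|Lv\|_\infty$. Its range is dense, because $L(\tau^{-1}\Psi^{-1}(\tau e))\to e$ as $\tau\to0$. Thus $L$ is invertible in $L^\infty(E)$, and by (2.3) its inverse has norm at most $\ell$ in $L^2(E)$.

Local optimality of $\hat u$ gives $\langle v,Lv\rangle\ge0$. By the spectral theorem, $\langle v,Lv\rangle\ge\ell^{-1}\|v\|_2^2$ on $L^2(E)$. Since $B$ does not depend on $h^1$, letting $\varepsilon\to0$ proves (AC). □

The principal result now follows.

THEOREM **6.3** *Let* (A1) *hold and fix $T>0$. The following statements are equivalent.*

**(i)** *The operator $A$ satisfies* (EB)*.*

**(ii)** (AC) *implies* (LC) *for every problem satisfying* (A2)*.*

**(iii)** (AC) *is equivalent to* (LC) *for every problem satisfying* (A2) *and* (SD)*.*

**(iv)** *For every bounded $W$ satisfying* (2.4)*, the solution of* (6.1) *tends to $0$ in $L^\infty(Q)$ as the constant $h$ tends to $0$.* ◇

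**Proof** Theorem 5.1 gives (i)⇒(ii), and Lemma 6.2 gives (ii)⇒(iii). Problem (6.1), with $h\in L^\infty(Q)$, satisfies (A2) and (SD). It satisfies (AC) by the first part of the proof of Proposition 6.1, which uses only (2.4). Hence (iii)⇒(iv). Finally, (iv)⇒(i) is Proposition 6.1. □

In particular, the validity of the characterization does not depend on $T$. The classical smoothing situation is covered by the next observation.

LEMMA **6.4** *If $\mathcal V$ is continuously embedded in $L^q(\Omega)$ for some $q>2$, then* (EB) *holds.* ◇

**Proof** Such an embedding implies that $e^{-A}$ maps $L^2(\Omega)$ into $L^\infty(\Omega)$ [4, Section 2.4]. The function $\varphi=(A+W)^{-1}1$ satisfies
$$\varphi=e^{-(A+W)}\varphi+\int_0^1e^{-t(A+W)}1\,dt.$$
Both terms are bounded, because $|e^{-t(A+W)}f|\le e^{t\|W\|_\infty}e^{-tA}|f|$. □

## 7 Degenerate diffusion: one exceptional exponent

In this section $\Omega$ is the unit ball and $d(x)=1-|x|^2$.

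THEOREM **7.1** *Let $a_{ij}=d^m\delta_{ij}$ with $m\ge0$. The statements of Theorem 6.3 hold if and only if $m\ne2$.* ◇

**Proof** For $m>1$, the space $C_c^\infty(\Omega)$ is dense in $\mathcal V$. Indeed, bounded functions are dense, and a cutoff that changes from $0$ to $1$ on $\{\varepsilon<d<2\varepsilon\}$ has energy $O(\varepsilon^{m-1})$.

*The case $m<2$.* We verify the hypothesis of Lemma 6.4. Since $\mathcal V$ grows with $m$, we may assume $1<m<2$. Integrate the identity
$$\operatorname{div}(x\,d^{m-1})=(N+2m-2)d^{m-1}-2(m-1)d^{m-2}$$
against $\varphi^2$, where $\varphi\in C_c^\infty(\Omega)$. Young's inequality and density give Hardy's inequality
$$\|d^{m/2-1}\varphi\|^2\le C(\mathcal E(\varphi)+\|\varphi\|^2),\qquad\varphi\in\mathcal V.$$
Hence $d^{m/2}\varphi\in H^1(\Omega)\subset L^{q_0}(\Omega)$ for some $q_0>2$. Since
$$|\varphi|=|d^{m/2}\varphi|^{1-m/2}\,|d^{m/2-1}\varphi|^{m/2},$$
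Hölder's inequality embeds $\mathcal V$ in $L^q(\Omega)$, where $1/q=(1-m/2)/q_0+m/4<1/2$.

*The case $m=2$.* Differentiation gives
$$-\operatorname{div}(d^2\nabla d^{-\beta})=\Big(4\beta(1-\beta)-\big(4\beta(1-\beta)+2\beta N\big)d\Big)d^{-\beta}. \tag{7.1}$$
For smooth positive $b,\xi$ and $\varphi\in C_c^\infty(\Omega)$, expanding $\int b\,\xi^2|\nabla(\varphi/\xi)|^2\ge0$ yields
$$\int_\Omega b|\nabla\varphi|^2\ge-\int_\Omega\frac{\operatorname{div}(b\nabla\xi)}{\xi}\,\varphi^2 . \tag{7.2}$$
Taking $b=d^2$ and $\xi=d^{-1/2}$, we see that
$$W=(N+1)d-\tfrac34$$
satisfies (2.4) with $c=\frac14$. The unbounded function $d^{-1/4}$ belongs to $\mathcal V$. By (7.1) and density,
$$(A+W)d^{-1/4}=\big(\tfrac N2+\tfrac14\big)d^{3/4}.$$
The right-hand side is bounded, so (EB) fails.

*The case $m>2$.* Let $W$ satisfy (2.4), and put $\varphi=(A+W)^{-1}1$. Testing with $\eta^2\varphi$, where $\eta$ is Lipschitz, gives
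$$c\|\eta\varphi\|^2\le(\eta^2,\varphi)+\int_\Omega d^m|\nabla\eta|^2\varphi^2.$$
Therefore
$$\|\eta\varphi\|\le\tfrac2c\|\eta\|\qquad\text{whenever}\quad d^m|\nabla\eta|^2\le\tfrac c2\eta^2 . \tag{7.3}$$

Fix $x_0\in\Omega$, and put $r=d(x_0)^{m/2}/4$ and $\tau=|x-x_0|$. For $0<\varepsilon<1$, choose
$$\eta=\big(1+\varepsilon\min(\tau,\varepsilon)/r\big)^{-N}.$$
Its gradient vanishes for $\tau>\varepsilon$. For $\tau<\varepsilon$, the inequality $d\le d(x_0)+2\tau$ gives
$$d^{m/2}\frac{|\nabla\eta|}\eta\le C(r+\tau^{m/2})\frac{\varepsilon}{r+\varepsilon\tau}\le C(\varepsilon+\varepsilon^{m/2-1}).$$
Since $m>2$, we can fix $\varepsilon$, independently of $x_0$, so that (7.3) applies. Moreover,
$$\|\eta\|^2\le C(r/\varepsilon)^N+|\Omega|(r/\varepsilon^2)^{2N}\le C'r^N,$$
and $\eta\ge2^{-N}$ on the ball $\{\tau<r\}$. So the mean of $\varphi^2$ over this ball is bounded independently of $x_0$.

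The ball lies in $\Omega$, and $|d-d(x_0)|\le d(x_0)/2$ on it. Thus $d^m/r^2$ stays there between two positive constants. After rescaling to the unit ball, $\varphi$ solves a uniformly elliptic equation with bounded potential and right-hand side $1$. The local $L^2$–$L^\infty$ estimate [8, Theorem 8.17] bounds $\varphi$ on $\{\tau<r/2\}$, uniformly in $x_0$. Hence (EB) holds. □

For $m=2$, the counterexample (6.1) is posed in a ball and has polynomial coefficients.

COROLLARY **7.2** *Compactness of the embedding $\mathcal V\subset L^2(\Omega)$ is neither necessary nor sufficient for the statements of Theorem 6.3.* ◇

**Proof** For $m>2$, normalized bumps on disjoint balls $\{|x-x_0|<d(x_0)^{m/2}/4\}$ have bounded energy. So the embedding is not compact, although (EB) holds.

Now take $a_{ij}=d^2\Lambda\,\delta_{ij}$ with $\Lambda=1-\log d$. The same cutoffs show that $C_c^\infty(\Omega)$ is dense in $\mathcal V$. Using (7.2) with $\xi=d^{-1/2}$, and $d\Lambda\le1$, we get
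$$\mathcal E(\varphi)\ge\int_\Omega\big(\Lambda(1-(N+1)d)-2|x|^2\big)\varphi^2\ge\int_\Omega(\Lambda-N-3)\varphi^2 .$$
Since $\Lambda\to\infty$ at the boundary, the local Rellich theorem shows that the embedding is compact.

The bounded potential $W=(N+8-\Lambda)_+-4$ satisfies (2.4) with $c=1$. We have $\Lambda\in\mathcal V$ and
$$A\Lambda=4|x|^2(\Lambda-1)-2Nd\Lambda.$$
Thus $(A+W)\Lambda$ is bounded while $\Lambda$ is not, and (EB) fails. □

## 8 Irregular domains: the critical John exponent

From now on $A$ is the Neumann Laplacian. A bounded domain is *$s$-John*, $s\ge1$, if every point can be joined to a fixed point by a curve $\kappa$ satisfying
$$\operatorname{dist}(\kappa(\tau),\partial\Omega)\ge c\,\tau^s.$$
Here $\tau$ is arc length from the starting point, and $c>0$ does not depend on that point. On such a domain, $H^1(\Omega)$ is continuously embedded in $L^q(\Omega)$ whenever $2\le q<\infty$ and $q(s(N-1)-1)<2N$ [9]. Some $q>2$ is therefore admissible if
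$$s<s_*:=\frac{N+1}{N-1}.$$

For $s=s_*$, we construct a counterexample with a convex integrand. Given an open set $\omega\subset\Omega$, a number $\nu>0$ and $g\in C(\overline\Omega)$, consider for $h\in\mathbb R$ the problem
$$\min\ \tfrac12\|y-hg\|_2^2+\tfrac\nu2\|u\|_2^2,\qquad y_t+Ay=\chi_\omega u,\quad y(0)=0,\quad|u|\le1 . \tag{8.1}$$
Without the constraint, the optimal state would be $h\Gamma g$, where
$$\Gamma=(\nu+S\chi_\omega S^*)^{-1}S\chi_\omega S^*. \tag{8.2}$$
A parabolic dilation changes $T$ and preserves $\nu/T^2$. It is therefore enough to carry out the construction for $T=48$.

We begin with an amplifying chain of ordinary differential equations. Let $\chi_k=1$ if $k\equiv1\pmod 3$, and $\chi_k=0$ otherwise. With $y_0=p_0=0$, consider for $k\ge1$ the system
$$\begin{aligned}y_k'+y_k-y_{k-1}&=-\chi_kp_k/\nu,&y_k(0)&=0,\\-p_k'+p_k-p_{k-1}&=y_k-\delta_{k1},&p_k(T)&=0.\end{aligned} \tag{8.3}$$

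LEMMA **8.1** *Let $T=48$. System* (8.3) *determines the pairs $(y_k,p_k)$ successively and uniquely. For all sufficiently small $\nu$, we have $\sup_k\|y_k\|_{L^2(0,T)}=\infty$.* ◇

**Proof** Let $(Uf)(t)=\int_0^te^{-\sigma}f(t-\sigma)\,d\sigma$. This operator is compact in $L^2(0,T)$, its norm is less than $1$, and $U^*$ is injective. We remove the term $\delta_{k1}$ by starting from the pair $(0,-1)$. A step with $\chi_k=0$ is then the compact map
$$F(y,p)=(Uy,\ U^*(p+Uy)).$$
Solving the two equations with $\chi_k=1$ gives the map
$$C_\nu(y,p)=(w-p,\ U^*w),\qquad w=\nu(\nu+UU^*)^{-1}(p+Uy).$$
As $\nu\to0$, $C_\nu$ converges strongly to $C_0(y,p)=(-p,0)$. By compactness of $F$, the operators $M_\nu=C_\nu F^2$ converge in norm to $M_0$. We have
$$(y_{3j+1},p_{3j+1})=M_\nu^j\xi_\nu,\qquad\xi_\nu=C_\nu(0,-1)\to\xi_0=(1,0).$$
Moreover, $M_0(y,0)=(-Py,0)$ with the positive operator $P=U^{*2}U+U^*U^2$.

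Let $f(t)=\big(\cos(\pi(t-24)/36)\big)_+$ on $[0,48]$. Its support is $[6,42]$. For $t$ in the support, restrict the three integrations in $P$ to $[0,3]$. With $\sigma=\sigma_1+\sigma_2-\sigma_3$, this gives
$$Pf(t)\ge\int_{[0,3]^3}e^{-\sigma_1-\sigma_2-\sigma_3}\big(f(t+\sigma)+f(t-\sigma)\big)\,d\sigma_1d\sigma_2d\sigma_3 .$$
Since $|\sigma|\le6$, the bracket is at least $2\cos(\pi/6)f(t)$. Thus
$$Pf\ge\sqrt3\,(1-e^{-3})^3f\ge1.4\,f,$$
and $P^j1\ge1.4^jf$ for all $j$.

As $M_0$ is compact, some circle $|z|=\varrho$ with $1<\varrho<1.4$ avoids its spectrum. For small $\nu$, let $\Pi_\nu$ be the Riesz projection of $M_\nu$ for the spectrum outside this circle. Then $\Pi_\nu\to\Pi_0$ in norm. We have $\Pi_0\xi_0\ne0$, since otherwise $\|M_0^j\xi_0\|=O(\varrho^j)$. Hence $\Pi_\nu\xi_\nu\ne0$ for small $\nu$, and $\|M_\nu^j\xi_\nu\|\to\infty$ as $j\to\infty$.

If the $y_k$ were bounded, then $p_k=U^*(p_{k-1}+y_k)$ and $\|U^*\|<1$ would bound the $p_k$ too. This proves the lemma. □

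We now realize (8.3) in a domain. The base is the cube $(-\frac12,\frac12)^{N-1}\times(-1,0)$. Choose a sequence of *types*
$$(n_j,\theta_j)\in\{1,2,\dots\}\times\{\tfrac12,\tfrac13,\dots\},\qquad j\ge1,$$
in which each pair occurs infinitely often.

The $j$-th *tower* stands on the base, centred on the vertical line through $(2^{-j-1},0,\dots,0)$. Write $(n,\theta)$ for its type, $\varepsilon=4^{-j}$ and $r_k=\varepsilon\theta^k$. From bottom to top it consists of passage $1$, room $1$, …, passage $n$, room $n$, where:

- room $k$ is a cube of side $r_k$;
- passage $k$ is a box of height $r_k$, whose cross-section is an $(N-1)$-dimensional cube of side $r_k^{s_*}$, and so has area $r_k^{N+1}$.

Different towers have disjoint closures. Let $\Omega$ be the interior of the union of all these closed boxes, including the base. Let $\omega$ be the union of the open rooms with $k\equiv1\pmod3$. Away from the origin, $\partial\Omega$ is locally polyhedral.

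LEMMA **8.2** *The domain $\Omega$ is $s_*$-John.* ◇

**Proof** Regard the base as room $0$. From a point of a room, go straight to its centre. From a point of a passage, go horizontally to the axis. Along these segments, the distance to $\partial\Omega$ is at least a fixed multiple of the length travelled. If the point is in a tower, continue down the axis to the level $x_N=-\frac12$, and then to the centre of the base.

The length travelled up to the bottom of passage $k$ is at most $Cr_k$, because $\theta\le\frac12$. On the axis in passage $k$ and in the lower half of room $k$, the distance to $\partial\Omega$ is at least $r_k^{s_*}/2$. At depth $\sigma$ in the upper half of room $k-1$, it is at least $\max(r_k^{s_*}/2,\sigma)$, while the length is at most $Cr_k+\sigma$. On the last segment the distance is at least $\frac14$. These bounds give the John condition with a uniform constant. □

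For a fixed type, define a matrix $\mathbf A$ on $\mathbb R^n$ by
$$(\mathbf A\phi)_k=\phi_k-\phi_{k-1}+\theta^N(\phi_k-\phi_{k+1}),\qquad\phi_0:=0,\quad\phi_{n+1}:=\phi_n .$$
It is self-adjoint and nonnegative definite for the inner product with weights $\theta^{Nk}$. Define $\mathbf R,\mathbf S,\mathbf\Gamma$ as before, with $\mathbf A$ and $\operatorname{diag}(\chi_k)$ in place of $A$ and $\chi_\omega$.

For a tower of this type, let $J\phi$ equal $\phi_k$ in room $k$ and vanish elsewhere. Then $\varepsilon^{-N/2}J$ is an isometry. Let $\widetilde J\phi\in C(\overline\Omega)\cap H^1(\Omega)$ be obtained from $J\phi$ by interpolating linearly in $x_N$ along the passages of the tower. Their volume is $O(\varepsilon^{N+2})$, so
$$\|\widetilde J\phi-J\phi\|=o(\varepsilon^{N/2}). \tag{8.4}$$

LEMMA **8.3** *Fix $\nu>0$. As $\varepsilon\to0$ along the towers of a fixed type, $\Gamma J-J\mathbf\Gamma=o(\varepsilon^{N/2})$ in the norm of operators from $L^2(0,T;\mathbb R^n)$ to $L^2(Q)$.* ◇

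**Proof** Fix $\phi\in\mathbb R^n$. For $\zeta\in H^1(\Omega)$, let $\zeta_k$ be its mean over room $k$. Let $\zeta_k^+$ and $\zeta_k^-$ be its means over the top and bottom faces of passage $k$. Then
$$\int_\Omega\nabla\widetilde J\phi\cdot\nabla\zeta\,dx=\sum_{k=1}^nr_k^N(\phi_k-\phi_{k-1})(\zeta_k^+-\zeta_k^-). \tag{8.5}$$

Compare the mean over an end face with the means over nested cubes in the adjoining room. Start with the cube erected on that face, and double the side until it is comparable with that of the room. There are $O(|\log\varepsilon|)$ steps. By the scaled trace and Poincaré inequalities, a step at side $l$ changes the mean by at most $Cl^{1-N/2}\|\nabla\zeta\|$. Therefore
$$|\zeta_k^+-\zeta_k|+|\zeta_k^--\zeta_{k-1}|\le C\varepsilon^{s_*(1-N/2)}|\log\varepsilon|\,\|\nabla\zeta\|.$$
Note that $N+s_*(1-N/2)=N/2+1/(N-1)$ and $|\zeta_0|\le\|\zeta\|$. Summation by parts thus shows that (8.5) equals
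$$(J\mathbf A\phi,\zeta)+o(\varepsilon^{N/2})\|\zeta\|_{H^1(\Omega)} .$$
Together with (8.4), this says that $\widetilde J\phi-RJ(1+\mathbf A)\phi$ has $H^1$-norm $o(\varepsilon^{N/2})$. Hence $RJ-J\mathbf R=o(\varepsilon^{N/2})$.

This relation extends to polynomials in $R$ and $\mathbf R$, and by the Weierstrass theorem to continuous functions on $[0,1]$. In particular,
$$e^{-tA}J-Je^{-t\mathbf A}=o(\varepsilon^{N/2})\qquad\text{for each }t>0.$$
Dominated convergence in $t$ gives the same relation for $S$ and $S^*$. Since $\chi_\omega J=J\operatorname{diag}(\chi_k)$, the assertion follows from (8.2) and the resolvent identity. □

THEOREM **8.4** *Let $N\ge2$ and $T>0$, and let $A$ be the Neumann Laplacian.*

**(i)** *The statements of Theorem 6.3 hold on every $s$-John domain with $1\le s<(N+1)/(N-1)$.*

**(ii)** *There are an $s$-John domain $\Omega$ with $s=(N+1)/(N-1)$, an open set $\omega\subset\Omega$ and an absolute constant $\nu_0>0$ with the following property. For each $0<\nu<\nu_0T^2$ there is $g\in C(\overline\Omega)$ such that the solutions of* (8.1) *satisfy $u_0=0$ and $\|u_h\|_\infty=1$ for all $h\ne0$. In particular,* (EB) *fails on $\Omega$.* ◇

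**Proof** Part (i) follows from the embedding theorem of [9] and Lemma 6.4.

For (ii), take $T=48$, the domain constructed above, and $\nu$ as in Lemma 8.1. Suppose that $\Gamma g\in L^\infty(Q)$ for every $g\in C(\overline\Omega)$. By the closed graph theorem, $\|\Gamma g\|_\infty\le C_*\|g\|_\infty$ for some $C_*$.

Apply this to $g=\widetilde Je_1$, where $e_1=(1,0,\dots,0)$, along the towers of type $(n,\theta)$. By (8.4) and Lemma 8.3,
$$\|\Gamma g-J\mathbf\Gamma e_1\|_2=o(\varepsilon^{N/2}).$$
Restrict to room $k$ and let $\varepsilon\to0$. We find that $y^\theta=\mathbf\Gamma e_1$ satisfies
$$\|y_k^\theta\|_{L^2(0,T)}\le C_*\sqrt T,\qquad k=1,\dots,n. \tag{8.6}$$

The functions $y^\theta$ and $p^\theta=\mathbf S^*(y^\theta-e_1)$ solve
$$y'+\mathbf Ay=-\nu^{-1}\operatorname{diag}(\chi_k)\,p,\qquad-p'+\mathbf Ap=y-e_1,\qquad y(0)=p(T)=0.$$
By (8.6), for fixed $n$ they are bounded in $H^1(0,T;\mathbb R^n)$, uniformly in $\theta$. As $\theta\to0$, a subsequence converges uniformly to the solution of the first $n$ pairs of equations in (8.3). Thus (8.6) holds for that solution, with $C_*$ independent of $n$. This contradicts Lemma 8.1.

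Hence $\Gamma g$ is unbounded for some $g\in C(\overline\Omega)$. If $h\ne0$ and $\|u_h\|_\infty<1$, then $u_h$ solves the unconstrained problem, and its state is $h\Gamma g$. This is impossible, since every feasible state satisfies $|y|\le T$.

Problem (8.1) thus satisfies (AC) with $\gamma=\nu$ but violates (LC). By Theorem 6.3, (EB) fails. □
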